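\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}

\title{Self-avoiding Katz centrality for dense networks:\\ efficient computation beyond the pole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path centrality is the variant of Katz centrality that counts only walks without repeated nodes. It is defined for every positive Katz parameter $t$, but counting paths is \#P-hard. We show how to approximate it efficiently on dense networks by working on a signed complement graph. Our results cover every $t$ on weighted digraphs in which each node has at least $(1/2+\gamma)n$ incoming and outgoing edges of weight comparable to the largest. They also cover $t=O(1/n)$ on undirected graphs in which any two nodes have $\Omega(n)$ common neighbours. Beyond the pole $t=1/\rho(A)$ of Katz centrality, path centrality is given by a nonlinear eigenvector equation, with relative error $O(n^{-1/2})$ uniformly in $t$ and $O(1/n)$ away from the pole. We also obtain a deterministic algorithm that reaches any relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. If the network is moreover undirected and nearly regular, then for $t>2/\rho(A)$ path centrality agrees to first order with Katz centrality with a \emph{negative} parameter.
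\end{abstract}

\textbf{Keywords:} Katz centrality, self-avoiding walk, dense network, complement graph, negative parameter, approximate counting

\section{Introduction}

Katz centrality \cite{Katz} scores a node by counting the walks that leave it, giving weight $t^k$ to a walk of length $k$. Since walks may revisit nodes, the count diverges at $t=1/\rho$, where $\rho$ is the spectral radius of the adjacency matrix $A$. It also rewards traversals that reach nobody new. Counting only \emph{paths}, that is, walks without repeated nodes, is a classical remedy \cite{BE}, but counting paths is \#P-hard, even on dense graphs \cite{DFJ}. Tractable compromises forbid backtracking \cite{GHN}, or all cycles up to a fixed length \cite{AHN}, at a cost that grows exponentially with that length.

Noferini and Wood \cite{NW} showed that the Katz ranking of a very dense network can be computed cheaply on the complement graph, using a negative Katz parameter. Their proof relies on the Sherman--Morrison formula, and for general weighted networks they resort to thresholding. The starting point of this article is that the combinatorial identity behind their result also holds for paths. With a suitably chosen complement, whose weights may have either sign, it makes the path-counting centrality $\pi(t)$ tractable on dense weighted networks, whether or not the complement is sparse.

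Section \ref{sec:background} states our density assumptions (Definition \ref{def:dense}), and Section \ref{sec:main} contains the two main results. For $t>1/\rho$, consider the equations
\begin{equation}\label{eq:nonlinear}
\alpha=tA\,\frac{\alpha}{e+\alpha\beta},\qquad \beta=tA^T\frac{\beta}{e+\alpha\beta},
\end{equation}
where $e$ is the vector of all ones and vectors are multiplied and divided entrywise. Theorem \ref{thm:formula} says that, on a dense network, $\pi(t)$ is asymptotically proportional to Katz centrality for $t<1/\rho$, to eigenvector centrality for $t=1/\rho$, and to $\alpha/(e+\alpha\beta)$ for $t>1/\rho$. When $t\rho$ stays away from $1$, the relative error is $O(1/n)$ and the cost is $O(\log n)$ matrix-vector products. Theorem \ref{thm:fptas} gives a deterministic fully polynomial approximation scheme for $\pi(t)$ under the same density assumptions. In Section \ref{sec:negative} we specialize to nearly regular undirected networks. There, path centrality beyond the pole agrees to first order with Katz centrality with parameter $(2-t\rho)/(t\rho^2)$, which is negative for $t>2/\rho$ (Theorem \ref{thm:negative}). If each node misses only $o(\sqrt n)$ edges, this reverses the order of every pair of nodes of different degrees (Theorem \ref{thm:reversal}).

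Let us compare this with earlier work. Dyer, Frieze and Jerrum \cite{DFJ} gave \emph{randomized} approximation schemes for counting paths in undirected unweighted graphs of minimum degree $(1/2+\gamma)n$. Sharp asymptotics for self-avoiding walks on both sides of the pole are known for the complete graph \cite{Deng,Slade}, where all nodes are equivalent. Katz centrality is extended past its pole in \cite{BHLZ} by analytic continuation, which gives different and possibly negative scores. Equations akin to \eqref{eq:nonlinear} occur in the heuristic cavity method for counting circuits \cite{MS}. To our knowledge, neither an asymptotic formula beyond the pole nor a deterministic approximation scheme was available for $\pi(t)$ on the networks considered here.

Our proof borrows several ideas. Complementation for words is due to Carlitz, Scoville and Vaughan \cite{CSV}, and cancelling cycles by a determinant is standard for self-avoiding walks \cite{BIS}. The closest works technically are those of Yi \cite{Yi}, who gave deterministic approximation schemes for dense permanents and hafnians, and of Divoux and Wang \cite{DW}, who obtained asymptotics for Hamiltonian cycles from McCullagh's formula for the permanent \cite{McC}. Both combine matrix scaling, a Gamma integral and the exact summation of the quadratic part of a Gaussian integral, as we do. Our rule for truncating the expansion is that of \cite{Yi}. The objects counted in those works cover every node. Here the set of visited nodes varies, so that Sinkhorn scaling must be replaced by \eqref{eq:nonlinear}, the saddle point moves along the Gamma integral, and all estimates must hold through the phase transition at $t=1/\rho$.

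\section{Background material}\label{sec:background}

We identify a weighted digraph on $[n]=\{1,\dots,n\}$ with its adjacency matrix $A\in[0,1]^{n\times n}$, and we write $\rho=\rho(A)$.

\begin{definition}
A \emph{path} of length $k\geq0$ is a sequence $i_0,\dots,i_k$ of distinct nodes. Its \emph{$A$-weight} is $A_{i_0i_1}\cdots A_{i_{k-1}i_k}$. For $t>0$, the \emph{path centrality} $\pi_i(t)$ is the sum of the $tA$-weights of all paths that start at $i$.
\end{definition}

With walks in place of paths, and $t\rho<1$, one would obtain the Katz vector $(I-tA)^{-1}e$.

\begin{definition}\label{def:dense}
Fix $0<\gamma<1/2$. The pair $(A,t)$ is \emph{$\gamma$-dense} if at least one of the following holds.
\begin{itemize}
\item[(D1)] Every row and every column of $A$ has at least $(1/2+\gamma)n$ entries that are $\geq\gamma$.
\item[(D2)] $A$ is symmetric, every entry of $A^2$ is at least $\gamma n$, and $t\leq 1/(\gamma n)$.
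\end{itemize}
\end{definition}

Condition (D1) does not restrict $t$, while (D2) allows any constant edge density. In both cases, all entries of $A^2$, $AA^T$ and $A^TA$ are of order $n$, and so are the row and column sums of $A$.

Throughout, $(A,t)$ is $\gamma$-dense, $n$ is large in terms of $\gamma$, and
\[ \delta=\min\{1,|t\rho-1|\}. \]
The positive constants $c,C$ may change from line to line. Like those implicit in $O(\cdot)$ and $\asymp$, they depend only on $\gamma$. Estimates for vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. A positive vector is \emph{flat} if the ratios of its entries are $O(1)$. We write $x\propto y(1+O(\varepsilon))$ if equality holds after multiplying $y$ by a positive scalar. Euler's number is $\ee$.

\begin{lemma}\label{lem:diffuse}
Let $M$ be a complex matrix of order at most $2n$, with entries $O(1/n)$ and $\|M\|\leq1-c$. Then $(I-M)^{-1}-I$ has entries $O(1/n)$, and $\log\det(I-M):=-\sum_{k\geq1}\operatorname{tr}(M^k)/k=O(1)$.
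\end{lemma}
\begin{proof}
The rows and columns of $M$ have norm $O(n^{-1/2})$. Hence, for $k\geq2$, the entries of $M^k$ are $O((1-c)^{k-2}/n)$.
\end{proof}

We also need some standard facts on Gaussian vectors. Let $E=O_1\Sigma O_2^T$ be a real singular value decomposition, let $\chi$ be a standard complex Gaussian vector, and put $x=O_1\Sigma^{1/2}\chi$, $y=O_2\Sigma^{1/2}\bar\chi$ and $X=(x,y)$. Then $\|x\|=\|y\|$ and
\[ \Omega:=\EE[XX^T]=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}. \]
By Wick's formula, the expectation of a monomial in $X$ is the sum, over all pairings of its factors, of the product of the corresponding entries of $\Omega$. We write $\langle\cdot\rangle_{\Omega'}$ for the same rule with any symmetric matrix $\Omega'$. For a polynomial $P$, vectors $p,q$, a symmetric matrix $H$ and small $z$, one has
\begin{align}
\EE P(x,y)&=\EE\big[P(x+Ep,y+E^Tq)\,\ee^{-q^Tx-p^Ty-q^TEp}\big],\label{eq:shift}\\
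\EE\big[\ee^{zX^THX/2}P(\sqrt zX)\big]&=\det(I-z\Omega H)^{-1/2}\langle P\rangle_{\Omega_z},\qquad \Omega_z=(I-z\Omega H)^{-1}z\Omega.\label{eq:square}
\end{align}
Both identities follow by differentiation from the case where $P$ is replaced by the exponential of a linear form. Finally, if $E$ has entries $O(1/n)$, then $\operatorname{tr}\Sigma\leq\sqrt n\|E\|_F=O(\sqrt n)$. Hence, for $0\leq\vartheta\leq C$ with $\vartheta\|E\|\leq1-c$,
\begin{equation}\label{eq:moment}
\EE\,\ee^{\vartheta\|x\|^2}=\det(I-\vartheta\Sigma)^{-1}\leq \ee^{C\sqrt n}.
\end{equation}

\section{Computing path centrality of dense networks via a signed complement graph}\label{sec:main}

\subsection{Katz centrality beyond the pole}

We first solve \eqref{eq:nonlinear}, by means of the simultaneous iteration
\begin{equation}\label{eq:iteration}
\alpha\leftarrow\Big(\alpha\cdot tA\frac{\alpha}{e+\alpha\beta}\Big)^{1/2},\qquad
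\beta\leftarrow\Big(\beta\cdot tA^T\frac{\beta}{e+\alpha\beta}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:scaling}
Let $t\rho>1$.
\begin{itemize}
\item[(a)] The system \eqref{eq:nonlinear} has a positive solution, unique up to $(\alpha,\beta)\mapsto(s\alpha,\beta/s)$ with $s>0$. It can be normalized so that $\alpha\asymp\beta\asymp\sqrt{t\rho-1}$.
\item[(b)] Started from any pair of this order of magnitude, \eqref{eq:iteration} comes within a factor $1+\varepsilon$ of a solution in $O(\delta^{-3}\log(2/\varepsilon))$ steps, for $0<\varepsilon<1$.
\item[(c)] If a pair of this order of magnitude satisfies \eqref{eq:nonlinear} up to factors $\ee^{O(\varepsilon)}$, then it is within factors $\ee^{O(\varepsilon/\delta^3)}$ of a solution.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Existence.} Minimize $\sum_k(d_k-\log d_k)$ over all $d>0$ with $\rho(tA\diag(d))\leq1$. The minimum is attained, and the constraint is active because $d=e$ is infeasible. Let $\alpha,\alpha'$ be right and left Perron vectors at the minimum. The gradient of the spectral radius with respect to $\log d$ is a positive multiple of $\alpha\alpha'$. Hence, after rescaling $\alpha'$, the Lagrange condition reads $e-d=\alpha\alpha'$. With $\beta=\alpha'/d$ we get $d=e/(e+\alpha\beta)$ and \eqref{eq:nonlinear}. If $A$ is symmetric, then $\alpha'\propto d\alpha$, so we may take $\alpha=\beta$.

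\emph{Flatness.} Under (D2), we have $d\alpha=\alpha/(e+\alpha^2)\leq1/2$. Thus $\alpha\leq tn/2$ and $d\asymp1$, and the identity $\alpha=(tA\diag(d))^2\alpha$ shows that $\alpha$ is flat.

Under (D1), let $\bar\alpha,\bar\beta$ be the largest entries of $\alpha,\beta$, and set
\[ S=\{i:\alpha_i\geq\gamma^2\bar\alpha/2\},\qquad T=\{j:\beta_j\geq\gamma^2\bar\beta/2\}. \]
If $|S|\leq(1+\gamma)n/2$, every column of $A$ has at least $\gamma n/2$ entries $\geq\gamma$ in rows outside $S$. Then $\sum_{i\notin S}\alpha_i\geq(\gamma^2n/2)\,t\sum_kd_k\alpha_k\geq\gamma^2n\bar\alpha/2$, which is impossible. So $|S|$, and likewise $|T|$, exceeds $(1+\gamma)n/2$. The matrix
\begin{equation}\label{eq:stochastic}
\diag(d)+\diag(d\beta)\,tA\diag(d\alpha)
\end{equation}
is doubly stochastic, so its entries in $S\times T$ add up to at least $|S|+|T|-n\geq\gamma n$. Since $d\alpha\beta\leq e$, they also add up to at most $C(n+tn^2)/(\bar\alpha\bar\beta)$. As $tn>1$, it follows that $\bar\alpha\bar\beta\leq Ctn$ and $d\geq c/(tn)$. Every row of $A$ has at least $\gamma n$ entries $\geq\gamma$ in the columns of $S$, whence $\alpha=tA(d\alpha)\geq c\bar\alpha$. The same argument applies to $\beta$.

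In both cases, $\rho(tA\diag(d))=1$ gives $\min_k\alpha_k\beta_k\leq t\rho-1\leq\max_k\alpha_k\beta_k$, and the normalization in (a) follows.

\emph{Contraction.} In the coordinates $(\log\alpha,-\log\beta)$, the Jacobian of \eqref{eq:iteration} is the stochastic matrix
\[ \frac12I+\frac12\begin{pmatrix}PD&P(I-D)\\P'(I-D)&P'D\end{pmatrix}. \]
Here $D=\diag(e+\alpha\beta)^{-1}$, and $P,P'$ are obtained by normalizing the rows of $AD\diag(\alpha)$ and $A^TD\diag(\beta)$. The iteration is therefore nonexpansive in the maximum norm, and the iterates keep the order of magnitude $\sqrt{t\rho-1}$. At such points the Jacobian is entrywise at least $\frac12I+\frac{c\delta}{n}\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. A product of three matrices satisfying this bound has all entries $\geq c\delta^3/n$. Hence three steps contract the oscillation (maximum minus minimum) of the difference of two iterates by a factor $1-c\delta^3$. This proves (b). It also proves (c), because three steps move the pair in (c) by $O(\varepsilon)$. For two arbitrary positive solutions the product is still positive, which gives uniqueness.
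\end{proof}

\begin{definition}
The \emph{continued Katz vector} $v(t)$, defined up to a positive factor, is $(I-tA)^{-1}e$ if $t\rho<1$, the right Perron vector of $A$ if $t\rho=1$, and $\alpha/(e+\alpha\beta)$ if $t\rho>1$.
\end{definition}

Under (D1), the first term of \eqref{eq:stochastic} vanishes as $t\to\infty$, so that $v(t)$ tends to the Sinkhorn--Knopp column scaling of $A$; see \cite{Knight} for the use of that scaling in ranking.

\subsection{The signed complement}

If $t\rho>1$, take $\alpha,\beta$ from Lemma \ref{lem:scaling} and set $d=e/(e+\alpha\beta)$ and $m=e-d$. If $t\rho\leq1$, let $\alpha,\beta$ be right and left Perron vectors of $A$, which are flat, and set $d=e/(t\rho)$ and $m=0$. In both cases,
\[ tA(d\alpha)=\alpha,\qquad tA^T(d\beta)=\beta,\qquad d+m=f_*e,\quad f_*:=\max\{1,1/(t\rho)\}. \]
Define
\[ \ell=(d\beta/\alpha)^{1/2},\qquad r=(d\alpha/\beta)^{1/2},\qquad N=\diag(\ell)\,tA\diag(r), \]
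and let $\omega$ be the positive multiple of $(d\alpha\beta)^{1/2}$ with $\|\omega\|^2=n$. These vectors are flat and $N\omega=N^T\omega=\omega$, so $N_{ij}\asymp A_{ij}/n$. Moreover $m=u_*\omega^2$, where $u_*\asymp\delta$ if $t\rho>1$ and $u_*=0$ otherwise.

Let $g$ be the orthogonal projection of $\omega$ on the span of $\ell$, and put
\[ h=N^Tg,\qquad\kappa=\|g\|^2,\qquad E=N-gh^T/\kappa=(I-gg^T/\kappa)N. \]
Up to diagonal scaling, $-E$ has the form $ew^T-A$ of the weighted complement in \cite{NW}, except that its entries may be negative. We have $g\asymp h\asymp1$ and $\kappa=g^T\omega=h^T\omega\asymp n$, as well as
\begin{equation}\label{eq:E}
E\omega=\omega-g,\quad E^T\omega=\omega-h,\quad E^Tg=0,\quad E_{ij}=O(1/n),\quad\|E\|\leq\sigma,
\end{equation}
where $\sigma\in(1/2,1)$ depends only on $\gamma$. To check the last bound, note that $NN^T-c\,\omega\omega^T/n$ is symmetric and entrywise nonnegative for small $c$. It has the positive eigenvector $\omega$, so its norm is $1-c$. If $\xi\perp g$, then $(\omega^T\xi)^2\leq(n-\kappa)\|\xi\|^2$, and hence $\|N^T\xi\|^2\leq(1-c\kappa/n)\|\xi\|^2$.

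From now on, $x,y$ are the Gaussian vectors associated with $E$, and $\det_i$ denotes the principal minor that omits the index $i$.

\begin{proposition}\label{prop:dual}
Let $\Lambda=\kappa\ell_1/(g_1\prod_kd_k)$. Then
\begin{equation}\label{eq:dual}
\pi_i(t)=\Lambda r_i\int_0^\infty Z_i(u)\,du,
\end{equation}
where, for any $s>0$ and $p,q\in\R^n$, and with $a=g+Ep$ and $b=h+E^Tq$,
\begin{equation}\label{eq:Z}
\begin{split}
Z_i(u)=\ee^{-\kappa u-uq^TEp}\,\EE\Big[&\Big(a_i+\frac{x_i}{s}\Big)\,\ee^{-(u/s)q^Tx-sp^Ty}\\
&\times{\det}_i\Big(\diag\big(d+(sa+x)(\tfrac usb+y)\big)-E\Big)\Big].
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
Since $\ell r=d$, the $tA$-weight of a path from $i$ to $j$ is its $N$-weight times $r_i\ell_j/\prod_{k\in\text{path}}d_k$. Thus $\kappa\pi_i(t)/(\Lambda r_i)$ is the sum, over all paths from $i$, of the $N$-weight times $g_j\prod_{k\notin\text{path}}d_k$, where $j$ is the last node.

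Substitute $N=E+gh^T/\kappa$ in every edge, and cut the path wherever the second term is chosen. With $k$ cuts we obtain a path from $i$ and $k$ further paths, all mutually disjoint. The further paths can be ordered in $k!$ ways, and $k!/\kappa^k=\kappa\int_0^\infty\ee^{-\kappa u}u^k\,du$. This proves \eqref{eq:dual} with $Z_i(u)=\ee^{-\kappa u}Y_i(u)$, where $Y_i(u)$ is a sum over unordered families of disjoint paths, one of which starts at $i$. The weight of a family is the product of the $E$-weights of its paths, of $g_j$ for each last node $j$, of $uh_j$ for each first node $j\neq i$, and of $d_j$ for each uncovered node $j$.

Now take $p=q=0$ in \eqref{eq:Z}. Write the determinant as $\sum_T\det(-E_T)\prod_{k\notin T\cup\{i\}}(d_k+\cdots)$, where $E_T$ is a principal submatrix and $i\notin T$, and apply Wick's formula. Pairing $x_j$ with $y_k$ creates an edge from $j$ to $k$ with weight $E_{jk}$. We obtain the families above, together with disjoint cycles (including loops). Each cycle can come from the pairing, with sign $+1$, or from $\det(-E_T)$, with sign $-1$. All terms with a cycle therefore cancel, leaving $Y_i(u)$. The formula for general $p,q$ follows from \eqref{eq:shift}, applied with $sp$ and $(u/s)q$.
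\end{proof}

\subsection{Estimating the integrand}

We first show that only values of $u$ near $u_*$ matter. Put
\[ \Psi_*=n\log f_*-\sum_km_k,\qquad \varphi(\xi)=\min\{\xi^2,|\xi|\}. \]
For $\xi\geq-1$ we have $(1+\xi)\ee^{-\xi}\leq\ee^{-\varphi(\xi)/6}$. Since either $f_*=1$ or $m=0$, this implies
\begin{equation}\label{eq:scalar}
(d_k+w)\,\ee^{-w}\leq f_*\,\ee^{-m_k-\varphi(w-m_k)/6}\qquad(w\geq0).
\end{equation}
Also, $\ee^{-w}$ is at most a constant times the right hand side.

\begin{lemma}\label{lem:tail}
For all $u>0$, $\;|Z_i(u)|\leq f_*^{-1}u^{-1/2}\exp\big(\Psi_*+C\sqrt n-cn\varphi(u-u_*)\big)$.
\end{lemma}
\begin{proof}
Use \eqref{eq:Z} with $s=\sqrt u$ and $p=q=\omega$, so that $a=b=\omega$ by \eqref{eq:E}. Put $\tilde x=s\omega+x$, $\tilde y=s\omega+y$ and $\xi_k=|\tilde x_k|^2-m_k$. The product of the two exponentials in \eqref{eq:Z} is $\ee^{-nu-s\omega^T(x+y)}$, whose modulus is
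\[ \ee^{\|x\|^2}\prod_k\ee^{-(|\tilde x_k|^2+|\tilde y_k|^2)/2}. \]
Row $k$ of the matrix in \eqref{eq:Z} has squared norm at most $(1+1/n)(d_k+|\tilde x_k|^2)(d_k+|\tilde y_k|^2)+C/n$. By \eqref{eq:scalar}, its norm times the $k$-th factor of the last product is at most $(1+C/n)f_*\ee^{-m_k-c\varphi(\xi_k)}$. Similarly, $|\tilde x_i|$ times the $i$-th factor is at most $C\ee^{-m_i-c\varphi(\xi_i)}$. Hadamard's inequality gives
\[ |Z_i(u)|\leq Cf_*^{-1}u^{-1/2}\ee^{\Psi_*}\,\EE\exp\Big(\|x\|^2-c\sum_k\varphi(\xi_k)\Big). \]
We may decrease $c$ so that $(1+c)\sigma<1$. From $\omega_k^2(u-u_*)=\xi_k+|\tilde x_k-x_k|^2-|\tilde x_k|^2$ and $|\tilde x_k|^2\leq1+|\xi_k|$ we get $|u-u_*|\leq C(|\xi_k|+|x_k|+|x_k|^2)$. Hence $\varphi(\xi_k)\geq\varphi(u-u_*)/C-|x_k|^2$, and \eqref{eq:moment} concludes the proof.
\end{proof}

Near $u_*$, we choose $p$ and $q$ so that the linear terms in \eqref{eq:Z} cancel. This amounts to solving
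\begin{equation}\label{eq:saddle}
a=g+Ep,\quad b=h+E^Tq,\quad\text{where}\quad f=d+uab,\quad p=a/f,\quad q=b/f.
\end{equation}
Given a solution, we set $\Psi(u)=-\kappa u-uq^TEp+\sum_k\log f_k$.

\begin{lemma}\label{lem:saddle}
On a complex disc $|u-u_*|\leq c$, the system \eqref{eq:saddle} has an analytic solution with $a,b=O(1)$ and $f/f_*=1+O(|u-u_*|)$. For real $u$ the solution is real and $a\asymp1$. Moreover, $r\,p(u_*)\propto v(t)$, $\Psi(u_*)=\Psi_*$ and $\Psi'(u_*)=-\mu n$, where $\mu=0$ if $t\rho\geq1$ and $\mu\asymp\delta$ otherwise.
\end{lemma}
\begin{proof}
Consider first $u=u_*$. If $t\rho\geq1$, then $a=b=\omega$ and $f=e$ solve \eqref{eq:saddle}, and $r\omega\propto d\alpha\propto v(t)$. If $t\rho<1$, then $f=f_*e$, $a=(I-E/f_*)^{-1}g$ and $b=(I-E^T/f_*)^{-1}h$. These last two vectors are $O(1)$ by Lemma \ref{lem:diffuse}. As in \cite{NW}, $(I-N/f_*)a$ is a multiple of $g$, so $a$ is a multiple of $(I-N/f_*)^{-1}g$. The latter vector is positive and flat, because $N\geq0$, $N\omega=\omega$ and $g\asymp\omega$. Since $g^Ta=\kappa$, we get $a\asymp1$. Furthermore, $N/f_*=\diag(r)^{-1}tA\diag(r)$ and $rg\propto e$, so $ra\propto(I-tA)^{-1}e$.

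At this solution, the derivative of $(a_k,b_k)\mapsto(p_k,q_k)$ is $f_*^{-2}\left(\begin{smallmatrix}d_k&-m_k\\-m_k&d_k\end{smallmatrix}\right)$, whose norm is at most $1$. By \eqref{eq:E} and Lemma \ref{lem:diffuse}, the Jacobian of \eqref{eq:saddle} has a bounded inverse in the maximum norm. The first and second derivatives in $(u,a,b)$ are bounded in that norm on a neighbourhood of constant size. Hence Newton's iteration with this fixed Jacobian is a contraction on a small ball whenever $|u-u_*|\leq c$. Its limit is analytic in $u$, is real for real $u$, and lies within $O(|u-u_*|)$ of the solution at $u_*$.

The value $\Psi(u_*)$ follows from \eqref{eq:E}. If we substitute $a=g+Ep$ and $b=h+E^Tq$ in the expression for $\Psi$, it is stationary in $p$ and $q$ at the solution. Therefore
\[ \Psi'(u)=-\kappa-q^TEp+b^Tp=h^Tp-\kappa=\omega^T(p-a), \]
which equals $-(1-1/f_*)\,\omega^Ta$ at $u_*$.
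\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:expansion}
There are constants $\eta,c_0>0$ and functions $\Gamma,\Gamma_i,\Phi_{i,L}$, analytic and $O(1)$ for $|u-u_*|\leq\eta$, with the following properties. For real $u\geq0$ in this disc and integers $1\leq K\leq c_0n$,
\begin{equation}\label{eq:expansion}
Z_i(u)=\frac{\ee^{\Psi(u)}}{f_i}\Big(\Gamma_i\sum_{L=0}^{K-1}\Phi_{i,L}+O\big((K/n)^{K/6}+\ee^{-cn}\big)\Big),
\end{equation}
where the sum is $O(1)$ on the whole disc. For the same $u$, we have $\Gamma(u)\asymp1$ and
\begin{equation}\label{eq:leading}
Z_i(u)=\ee^{\Psi(u)}\,\Gamma(u)\,p_i(u)\,(1+O(1/n)).
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{eq:Z} with the solution of \eqref{eq:saddle} and with $s=\sqrt{u_*+\eta}$. Put
\[ \lambda_k=\frac usq_kx_k+sp_ky_k,\qquad w_k=\lambda_k+\frac{x_ky_k}{f_k},\qquad M=\diag(f)^{-1}E, \]
\[ F_z(X)=\Big(a_i+\frac{x_i}s\Big)\,{\det}_i\big(I+\diag(w)-zM\big)\prod_{k=1}^n\ee^{-\lambda_k},\qquad\Phi(z)=\EE F_z(\sqrt zX). \]
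Then $Z_i(u)=\ee^{\Psi(u)}\Phi(1)/f_i$. The function $\Phi$ is entire, because $X$ and $-X$ have the same law. By Lemma \ref{lem:saddle},
\begin{equation}\label{eq:close}
\big(\tfrac usq_k,\;sp_k,\;1/f_k\big)=\big(\sqrt{m_k},\;\sqrt{m_k},\;1/f_*\big)+O(\sqrt\eta).
\end{equation}
Constants that multiply $\sqrt\eta$ do not depend on $\eta$. We work on the disc $|z|\leq R:=\sigma^{-1/2}$.

\emph{Step 1: a crude bound.} Let $x_k,y_k$ be arbitrary complex numbers and $\nu^2=|x_k|^2+|y_k|^2$. If the error term in \eqref{eq:close} is dropped, then $f_*(1+w_k)=d_k+(\sqrt{m_k}+x_k)(\sqrt{m_k}+y_k)$. In that case the Cauchy--Schwarz inequality and \eqref{eq:scalar} give $|(1+w_k)\ee^{-\lambda_k}|\leq\ee^{\nu^2/2}$. The derivatives of $(1+w_k)\ee^{-\lambda_k}$ with respect to the three parameters in \eqref{eq:close} are $O(\nu^2\ee^{C\nu})=O(\nu^2\ee^{\nu^2/2})$. So, with the true parameters,
\[ |(1+w_k)\ee^{-\lambda_k}|\leq\ee^{(1+C\sqrt\eta)\nu^2/2}. \]
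Row $k$ of $I+\diag(w)-zM$ has squared norm at most $(1+1/n)|1+w_k|^2+C/n$, and $|\ee^{-\lambda_k}|\leq C\ee^{\nu^2/2}$. By Hadamard's inequality, $|F_z(\sqrt zX)|\leq C\eta^{-1/2}\exp((1+C\sqrt\eta)R\|x\|^2)$. Since $R\sigma<1$, for a small fixed $\eta$ the bound \eqref{eq:moment} gives
\begin{equation}\label{eq:crude}
|\Phi(z)|\leq\ee^{C\sqrt n}\qquad(|z|\leq R).
\end{equation}

\emph{Step 2: removing the quadratic part.} Let $Q_k=x_ky_k/f_k-\lambda_k^2/2$, and write $\sum_kQ_k=X^THX/2$ with $H$ symmetric. By \eqref{eq:close}, $H$ is a direct sum of blocks within $O(\sqrt\eta)$ of $\left(\begin{smallmatrix}-m_k&1/f_*-m_k\\1/f_*-m_k&-m_k\end{smallmatrix}\right)$, so $\|H\|\leq1+C\sqrt\eta$. Let $M_i$ be $M$ without its $i$-th row and column. For small $\eta$, Lemma \ref{lem:diffuse} applies to $z\Omega H$, $zM$ and $zM_i$. It shows that the matrices $\Omega_z$ of \eqref{eq:square} and $W=(I-zM_i)^{-1}-I$ have entries $O(1/n)$, and that
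\[ \Gamma_i(z)=\det(I-zM_i)\det(I-z\Omega H)^{-1/2} \]
is analytic and $O(1)$. Consider the entire functions
\[ U_k=w_k\ee^{-\lambda_k-Q_k},\qquad V_k=(1+w_k)\ee^{-\lambda_k-Q_k}-1 \]
of $(x_k,y_k)$. At the origin, $U_k$ vanishes, and $V_k$ vanishes to order at least $3$. On the indices other than $i$, we have $I+\diag(w)-zM_i=(I-zM_i)(I+\diag(w)+W\diag(w))$. Expanding the determinant of the last factor gives $F_z=\det(I-zM_i)\,\ee^{X^THX/2}G_z$, where
\begin{equation}\label{eq:G}
G_z=\Big(a_i+\frac{x_i}s\Big)\ee^{-\lambda_i-Q_i}\sum_{S,T}\det(W_S)\prod_{k\in S}U_k\prod_{k\in T}V_k
\end{equation}
and $S,T$ range over disjoint subsets of $[n]\setminus\{i\}$.

Let $\Phi_{i,L}(z)$ be the value of $\langle\cdot\rangle_{\Omega_z}$ on the homogeneous part of $G_z$ of degree $2L$ in $X$. In particular, $\Phi_{i,0}=a_i$. The Taylor series of $\Phi$ is obtained by taking expectations term by term. Terms of odd degree contribute nothing, and terms of degree $2L$ contribute $O(z^L)$. Thus, by \eqref{eq:square}, for every $K$,
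\begin{equation}\label{eq:formal}
\Phi(z)-\Gamma_i(z)\sum_{L<K}\Phi_{i,L}(z)\quad\text{vanishes to order at least $K$ at }z=0.
\end{equation}

\emph{Step 3: bounding the terms.} By Cauchy's estimates, the absolute values of the Taylor coefficients of each of $U_k$, $V_k$ and the prefactor in \eqref{eq:G} add up to $O(1)$. A pair $S,T$ contributes to degree $2L$ only if $|S|+3|T|\leq2L$. Also, $\sum_{|S|=j}|\det W_S|\leq\binom njj!(C/n)^j\leq C^j$. Finally, Wick's rule assigns to a monomial of degree $2L$ a value of modulus at most $(2L-1)!!\,(C/n)^L$. Altogether, for $1\leq L\leq n$ and $|z|\leq R$,
\begin{equation}\label{eq:terms}
|\Phi_{i,L}(z)|\leq\Big(\frac{CL}n\Big)^L\sum_{j\leq2L/3}\binom nj\leq\Big(\frac{C'L}n\Big)^{L/3}.
\end{equation}
If $c_0$ is small and $L\leq c_0n$, this is at most $(L/n)^{L/6}$, a quantity that at least halves when $L$ increases by one. The bounds of Steps 2 and 3 also hold for complex $u$.

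\emph{Step 4: conclusion.} Take $K=\lfloor c_0n\rfloor$. By \eqref{eq:crude} and \eqref{eq:terms}, the function in \eqref{eq:formal} is bounded by $\ee^{C\sqrt n}$ on $|z|\leq R$. By the Schwarz lemma, its modulus at $z=1$ is at most $\ee^{C\sqrt n}R^{-K}\leq\ee^{-cn}$. Together with \eqref{eq:terms}, this proves \eqref{eq:expansion} for all $K\leq c_0n$, with $\Gamma_i$ and $\Phi_{i,L}$ evaluated at $z=1$.

The terms with $L\geq1$ add up to $O(1/n)$, by the first bound in \eqref{eq:terms} for $L=1,2$ and by the second for $L\geq3$. Put $\Gamma=\det(I-M)\det(I-\Omega H)^{-1/2}$. Lemma \ref{lem:diffuse} gives $\log\Gamma=O(1)$, and together with Cramer's rule it gives $\Gamma_i/\Gamma=((I-M)^{-1})_{ii}=1+O(1/n)$. Since $a_i\asymp1$, \eqref{eq:leading} follows.
\end{proof}

\subsection{The main results}

\begin{theorem}\label{thm:formula}
Let $(A,t)$ be $\gamma$-dense, let $n\geq n_0(\gamma)$, and let $\delta=\min\{1,|t\rho-1|\}$. Then
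\[ \pi(t)\propto v(t)\Big(1+O\Big(\frac1{\sqrt n+\delta n}\Big)\Big) \]
entrywise, with an implied constant that depends only on $\gamma$.
\end{theorem}
\begin{proof}
Write $u=u_*+\xi$. The function $(\Psi-\Psi_*)/n$ is analytic and bounded on the disc of Lemma \ref{lem:saddle}, so it equals $-\mu\xi+\psi\xi^2+O(|\xi|^3)$ with $\psi=O(1)$. Compare \eqref{eq:leading} with Lemma \ref{lem:tail} at $\xi=\eta_1$, where $\eta_1\leq\eta$ is a small positive constant. For large $n$ this gives $\Psi(u_*+\eta_1)-\Psi_*\leq-cn\eta_1^2$, with $c$ independent of $\eta_1$. If $\eta_1$ is small enough, it follows that $\psi\leq\mu/\eta_1-c/2$.

Let $J=\{u\geq0:|\xi|\leq\eta_1/2\}$. If $\mu>0$, then $u_*=0$ and so $\xi\geq0$ on $J$. Hence
\[ -\mu\xi-C\xi^2\leq\frac{\Psi(u)-\Psi_*}{n}\leq-\frac{\mu\xi}2-c\xi^2\qquad(u\in J). \]
Consequently $\mathcal Z:=\int_J\ee^\Psi\Gamma\,du\asymp\ee^{\Psi_*}/(\sqrt n+\mu n)$. Moreover, under the probability density $\ee^\Psi\Gamma/\mathcal Z$ on $J$, the mean of $|\xi|^k$ is $O((\sqrt n+\mu n)^{-k})$ for $k\leq4$.

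We claim that the mean of $\xi$ is $O(1/(\sqrt n+\delta n))$. This has just been shown unless $t\rho>1$ and $\delta>n^{-1/2}$. In that case $\mu=0$, and $J$ contains the interval $|\xi|\leq c\delta$. On this interval, the logarithms of the density at $\xi$ and $-\xi$ differ by $O(n|\xi|^3+|\xi|)$. Pairing $\xi$ with $-\xi$ shows that the interval contributes $O(1/n)$ to the mean. On the rest of $J$ we have $|\xi|\leq C\xi^2/\delta$, so the rest contributes $O(1/(\delta n))$. This proves the claim.

By Lemma \ref{lem:saddle}, $p_i(u)=p_i(u_*)(1+\psi_i\xi+O(\xi^2))$, where $\psi_i=O(1)$ does not depend on $\xi$, and $p_i(u_*)\asymp1/f_*$. By Lemma \ref{lem:tail}, the integral of $|Z_i|$ outside $J$ is at most $f_*^{-1}\ee^{\Psi_*-cn}$. Hence \eqref{eq:dual} and \eqref{eq:leading} give
\[ \pi_i(t)=\Lambda\mathcal Z\,r_ip_i(u_*)\Big(1+O\Big(\frac1{\sqrt n+\delta n}\Big)\Big). \]
The factor $\Lambda\mathcal Z$ does not depend on $i$, and $r\,p(u_*)\propto v(t)$.
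\end{proof}

Suppose that $\delta$ is bounded below. Then $O(\log n)$ steps of \eqref{eq:iteration}, or of the Neumann series if $t\rho<1$, correctly order any two nodes whose path centralities differ by a factor of at least $1+C/n$. This takes $O(n^2\log n)$ operations. If $B=ee^T-A$ has $O(n)$ nonzero entries, the products can be formed with $B$ as in \cite{NW}, and the cost drops to $O(n\log n)$. Closer scores can be separated by keeping more terms of \eqref{eq:expansion}.

\begin{theorem}\label{thm:fptas}
For every fixed $\gamma$, there is a deterministic algorithm that takes a rational $\gamma$-dense pair $(A,t)$ and $\varepsilon\in(0,1)$, and computes every $\pi_i(t)$ with relative error at most $\varepsilon$. Its running time is polynomial in $1/\varepsilon$ and in the bit length of the input.
\end{theorem}
\begin{proof}
Dynamic programming over the set of visited nodes computes $\pi(t)$ exactly in time $2^n$ times a polynomial. This suffices if $n$ is bounded or $\varepsilon\leq\ee^{-c_1n}$, where $c_1$ is a small constant, so assume otherwise. Each $\pi_i$ is a polynomial in $t$ of degree less than $n$ with nonnegative coefficients. We may therefore decrease $t$ by a relative amount of at most $\varepsilon/(4n)$ to ensure that $\delta\geq c\varepsilon/n$. We then compute $\alpha,\beta$ by Lemma \ref{lem:scaling}(b) or, if $t\rho<1$, by the power method. The latter contracts at a constant rate because the entries of $A^2$ are comparable.

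Let $K$ be the least positive integer with $(K/n)^{K/6}\leq c\varepsilon$. If $c_1$ is small, then $K\leq c_0n$. By minimality,
\begin{equation}\label{eq:cutoff}
(n/K)^K\leq n\,(c\varepsilon)^{-6}.
\end{equation}
By \eqref{eq:expansion} and the proof of Theorem \ref{thm:formula}, the number
\[ \Lambda r_i\int_J\frac{\ee^{\Psi}\,\Gamma_i}{f_i}\sum_{L<K}\Phi_{i,L}\,du \]
approximates $\pi_i(t)$ with relative error at most $\varepsilon/4$. The integral is at least $c\,\ee^{\Psi_*}/(nf_*)$. By Cauchy's estimates, the integrand has derivative $O(n\ee^{\Psi_*}/f_*)$ on $J$. Thus a Riemann sum with $O(n^2/\varepsilon)$ points is accurate enough.

At each point we solve \eqref{eq:saddle} by the contraction of Lemma \ref{lem:saddle}, and form $W$, $\Omega_1$ and $\Gamma_i$. There are at most $(Cn/K)^{2K}$ monomials in $X$ of degree at most $2K$. The coefficient of one of them in \eqref{eq:G} is a sum of at most $4^K$ explicit terms, because the monomial determines $S\cup T$. The values of $\langle\cdot\rangle_{\Omega_1}$ on all these monomials are tabulated, in order of degree, by the recursion
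\[ \langle X_jP\rangle_{\Omega_1}=\sum_k(\Omega_1)_{jk}\,\langle\partial P/\partial X_k\rangle_{\Omega_1}. \]
By \eqref{eq:cutoff}, the number of operations is polynomial in $n/\varepsilon$.

Finally, all the matrices that we invert are well conditioned by Lemma \ref{lem:diffuse}, and the remaining steps are elementary functions and explicit polynomials of degree $O(n)$. Rounding errors are therefore amplified at most by the exponential of a polynomial in the input length. The number of steps of each iteration is linear in the number of required bits, with a polynomial factor. So polynomially many bits and steps suffice.
\end{proof}

\begin{remark}
Let $A$ be unweighted and satisfy (D1). Then $t^{1-n}\pi_i(t)$ differs from the number of Hamiltonian paths from $i$ by at most $n^n/t$ for $t\geq1$. That number is positive for large $n$, since a loopless digraph with all indegrees and outdegrees at least $n/2$ is Hamiltonian \cite{GH}. Taking $t=n^n/\varepsilon$ thus gives a deterministic fully polynomial approximation scheme for Hamiltonian paths in such digraphs.

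The constant $1/2$ in (D1) cannot be lowered in Theorem \ref{thm:fptas} unless $\mathrm{P}=\mathrm{NP}$. Indeed, add to any graph $k$ isolated nodes, and then $k$ nodes adjacent to all others. The new graph has a Hamiltonian path if and only if the old one does. If $k$ is a large multiple of the original order, its minimum degree is at least $(1/2-\gamma)n$.
\end{remark}

\section{Negative parameter Katz and the reversal of the ranking}\label{sec:negative}

For an undirected network and $t\rho>1$ we have $v_i(t)=\alpha_i/(1+\alpha_i^2)$, which is a \emph{decreasing} function of $\alpha_i=t(Av)_i$ once $\alpha_i>1$. The combinatorial reason is that a long path must pass through most nodes. Passing through a node uses two of its edges, while starting there uses only one, so poorly connected nodes become favourable starting points. On nearly regular networks, this effect is described by Katz centrality with a negative parameter \cite{Bon}.

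\begin{theorem}\label{thm:negative}
Let $(A,t)$ be $\gamma$-dense, with $A$ symmetric, $n\geq n_0(\gamma)$ and $t\rho\geq1+\gamma$. Suppose that $\zeta=\|Ae/\rho-e\|_\infty$ is sufficiently small in terms of $\gamma$, and let $\theta=2/(t\rho)-1$. Then
\[ \pi(t)\propto\Big(I-\frac\theta\rho A\Big)^{-1}e\;\big(1+O(\zeta^2+1/n)\big). \]
The ratio between the largest and the smallest entry of this Katz vector is at least $1+c|\theta|\zeta$.
\end{theorem}
\begin{proof}
Put $P=A/\rho$ and $\xi=(I-\theta P)^{-1}(Pe-e)$, so that $(1-\theta)(I-\theta P)^{-1}e=e+\theta\xi$. The vectors $Pe-e$ and $\xi$ are orthogonal to the Perron vector. On its orthogonal complement $P$ has norm at most $1-c$, by the argument following \eqref{eq:E}. Hence $\|\xi\|=O(\sqrt n\,\zeta)$, and the identity $\xi=Pe-e+\theta P\xi$ gives $\zeta/3\leq\|\xi\|_\infty\leq C\zeta$. Since $\min_i\xi_i\leq0\leq\max_i\xi_i$, the last assertion follows.

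Now try $\alpha=\beta=\sqrt{t\rho-1}\,(e+\xi)$. The logarithmic derivative of $s/(1+s^2)$ with respect to $\log s$ equals $\theta$ at $s^2=t\rho-1$. Therefore
\[ \frac{\alpha}{e+\alpha^2}=\frac{\sqrt{t\rho-1}}{t\rho}\big(e+\theta\xi+O(\zeta^2)\big). \]
Since $P(e+\theta\xi)=e+\xi$, this pair satisfies \eqref{eq:nonlinear} up to factors $1+O(\zeta^2)$. Lemma \ref{lem:scaling}(c) and Theorem \ref{thm:formula} conclude the proof.
\end{proof}

The error is of lower order than the spread of the scores whenever $\theta\neq0$ is fixed and $1/n\ll\zeta\ll1$. Under (D1), every Katz parameter in $(-1/\rho,0)$ arises in this way from exactly one $t>2/\rho$. Thus, on these networks, the alternating sum of walks considered in \cite{NW} is to first order a count of paths with positive weights.

In a very dense network, one edge changes a score by a relative amount of order $1/n$, which is also the error in Theorem \ref{thm:formula}. The next result resolves such differences.

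\begin{theorem}\label{thm:reversal}
Fix $\tau>1$ and let $t=\tau/n$. Consider an undirected unweighted graph without loops in which each node is nonadjacent to at most $\Delta$ other nodes, where $1\leq\Delta\leq cn$. Then, with all constants depending on $\tau$,
\[ \frac{\pi_i(t)}{\pi_j(t)}=1+\Big(\frac2\tau-1\Big)\frac{\deg i-\deg j}{n}+O\Big(\frac{\Delta^2}{n^2}\Big). \]
In particular, suppose that $\Delta=o(\sqrt n)$, $n$ is large and $\deg i>\deg j$. Then $\pi_i(t)>\pi_j(t)$ if $1<\tau<2$, and $\pi_i(t)<\pi_j(t)$ if $\tau>2$.
\end{theorem}
\begin{proof}
Put $\zeta=\Delta/n$. Call a $\{0,1\}$ matrix $M$ \emph{admissible} if it has order $n-O(1)$ and $O(\Delta)$ zeros in each row and column, and write $\pi_k[M]$ for its path centralities at $t$. For such a matrix, $\alpha=\beta=\sqrt{\tau-1}\,e$ solves \eqref{eq:nonlinear} up to factors $1+O(\zeta)$. By Lemma \ref{lem:scaling}(c) and Theorem \ref{thm:formula}, all the $\pi_k[M]$ agree up to such factors. They exceed $n$, as one sees by counting paths of length $\lfloor\log^2n\rfloor$. Let $M-k$ denote $M$ with node $k$ deleted. The identity $\pi_k[M]=1+t\sum_{l\neq k}M_{kl}\,\pi_l[M-k]$ then shows that deleting a node divides the path centralities by $\tau(1+O(\zeta))$.

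Let $M$ be obtained from $A$ by adding all missing edges at $i$ and at $j$. By symmetry, $\pi_i[M]=\pi_j[M]=:\Pi$. Choose a path from $i$ in $M$ with probability proportional to its $tM$-weight. Then $\pi_i(t)/\Pi$ is the probability that it uses no added edge.

The path never uses a directed edge $(k,i)$, and it uses $(i,k)$ with probability $t\pi_k[M-i]/\Pi=(1+O(\zeta))/n$. For an edge $(k,l)$ with $k,l\neq i$, merge $k$ and $l$ into one node, with the column of $k$ and the row of $l$. This gives an admissible matrix $M'$. Paths that use $(k,l)$ correspond to paths in $M'$ that visit the new node, so their probability is
\[ \frac{t\,(\pi_i[M']-\pi_i[M-k-l])}{\Pi}=t\big(\tau^{-1}-\tau^{-2}+O(\zeta)\big)=\frac{1-1/\tau+O(\zeta)}n. \]
Merging twice shows that two given directed edges are both used with probability $O(1/n^2)$.

Let $n_i,n_j$ be the numbers of non-neighbours of $i,j$ outside $\{i,j\}$. There are $O(\Delta)$ added edges, so the Bonferroni inequalities give
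\[ \frac{\pi_i(t)}\Pi=1-\frac{n_i+2(1-1/\tau)\,n_j+1-A_{ij}}n+O(\zeta^2). \]
Divide by the same formula with $i$ and $j$ exchanged, and use $n_j-n_i=\deg i-\deg j$.
\end{proof}

\section{Conclusions}

On networks that are dense in the sense of Definition \ref{def:dense}, passing to a signed complement makes it possible to remove all repeated nodes from Katz centrality. Away from the pole, the resulting measure can be approximated to relative accuracy $O(1/n)$, up to a common factor, with $O(\log n)$ matrix-vector products. It can also be approximated to any accuracy $\varepsilon$ deterministically, in time polynomial in the input size and $1/\varepsilon$. It continues Katz centrality past the pole with positive scores, and on nearly regular undirected networks it leads back to Katz centrality with a negative parameter.

Our results do not decide exact ties or cover sparse networks. We have not optimized the constants or tested the methods numerically, and the running time in Theorem \ref{thm:fptas} has a large exponent, so the iteration \eqref{eq:iteration} is the method intended for practical use.

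\begin{thebibliography}{99}

\bibitem{AHN} F. Arrigo, D. J. Higham and V. Noferini. Beyond non-backtracking: non-cycling network centrality measures. \emph{Proc. R. Soc. A} 476 (2020), 20190653.

\bibitem{Bon} P. Bonacich. Power and centrality: a family of measures. \emph{Amer. J. Sociol.} 92 (1987), 1170--1182.

\bibitem{BE} S. P. Borgatti and M. G. Everett. A graph-theoretic perspective on centrality. \emph{Social Networks} 28 (2006), 466--484.

\bibitem{BIS} D. C. Brydges, J. Z. Imbrie and G. Slade. Functional integral representations for self-avoiding walk. \emph{Probab. Surv.} 6 (2009), 34--61.

\bibitem{BHLZ} R. van der Burg, B. Heidergott, T. Le and A. Zocca. Multiplicative path weights in networks: from Katz connectivity to mean first-passage times. arXiv:2610.21474, 2026.

\bibitem{CSV} L. Carlitz, R. Scoville and T. Vaughan. Enumeration of pairs of sequences by rises, falls and levels. \emph{Manuscripta Math.} 19 (1976), 211--243.

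\bibitem{Deng} Y. Deng, T. M. Garoni, J. Grimm, A. Nasrawi and Z. Zhou. The length of self-avoiding walks on the complete graph. arXiv:1906.06126, 2019.

\bibitem{DW} A. Divoux and S. Wang. The maximum number of Hamiltonian cycles in tournaments. arXiv:2610.23755, 2026.

\bibitem{DFJ} M. Dyer, A. Frieze and M. Jerrum. Approximately counting Hamilton paths and cycles in dense graphs. \emph{SIAM J. Comput.} 27 (1998), 1262--1272.

\bibitem{GH} A. Ghouila-Houri. Une condition suffisante d'existence d'un circuit hamiltonien. \emph{C. R. Acad. Sci. Paris} 251 (1960), 495--497.

\bibitem{GHN} P. Grindrod, D. J. Higham and V. Noferini. The deformed graph Laplacian and its applications to network centrality analysis. \emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 310--341.

\bibitem{Katz} L. Katz. A new status index derived from sociometric analysis. \emph{Psychometrika} 18 (1953), 39--43.

\bibitem{Knight} P. A. Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 261--275.

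\bibitem{MS} E. Marinari and G. Semerjian. On the number of circuits in random graphs. \emph{J. Stat. Mech.} (2006), P06019.

\bibitem{McC} P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. \emph{J. Stat. Comput. Simul.} 84 (2014), 404--414.

\bibitem{NW} V. Noferini and R. Wood. Efficient computation of Katz centrality for very dense networks via negative parameter Katz. arXiv:2405.03266, 2024.

\bibitem{Slade} G. Slade. Self-avoiding walk on the complete graph. arXiv:1904.11149, 2019.

\bibitem{Yi} Z. Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079, 2026.

\end{thebibliography}

\end{document}
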